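# Spectral Regularization Extrapolates from Random Mutagenesis to the Whole Combinatorial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the $L_1$ norm of a model's Walsh–Hadamard spectrum helps when a function on $\{\pm1\}^d$ must be learned from few measurements. Existing guarantees require uniform or chosen inputs, or assume that the loss is well curved. In protein experiments the inputs often come instead from random mutagenesis, which flips each site of a parent sequence with a small probability $p$. Such data concentrate on an exponentially small part of the cube, and the monomials are strongly correlated on it. We prove that spectral regularization nevertheless learns every $k$-sparse function, with interactions of any order, from $(2k)^{O(1/p)}d$ random mutants. The error is small at *every* point of the cube. The guarantee tolerates noise and approximate sparsity, and it holds for any model whose regularized loss is at most that of the ground truth. We show that an exponent of order $1/p$ is necessary for spectral regularization, and for any learner that is stable under approximate sparsity. We also determine how many mutations per sequence the regularizer needs in the worst case. The answer is $\Theta(\sqrt k)$, although $\log_2(2k)$ mutations already identify the function. The main tool is a dimension-free inequality for Walsh polynomials under biased measures.

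## 1 Introduction

The fitness of a protein, viewed as a function of $d$ possible mutations, is a pseudo-Boolean function $f:\{\pm1\}^d\to\mathbb R$. Measured landscapes are often close to sparse in the Walsh–Hadamard transform (WHT) [4]. This has motivated *spectral regularization*, in which the $L_1$ norm of a model's WHT is added to its training loss [1, 2, 3].

Aghazadeh, Rajaraman, Tu and Ramchandran [1] asked when this penalty improves generalization. One of their motivations is that experimenters often cannot choose their inputs, because sequences are produced by random mutagenesis [5]. Their analysis assumes a secant or growth condition on the empirical error. These conditions require at least as many samples as parameters, and they absorb the input distribution into a curvature constant. For the full polynomial model and mutants of one parent at rate $p$, the population growth constant is $(2p)^d$.

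Compressed sensing gives unconditional guarantees when the inputs are uniform [6, 7, 8, 9]. Mutagenesis differs from uniform sampling in two ways. First, monomials that differ in one variable have inner product $1-2p$. No small restricted isometry constant is therefore available, even with infinite data. Second, the data lie within distance about $pd$ of the parent, while a model used for design must predict far from it. Transferring a test error to the uniform distribution through the density ratio costs a factor exponential in $d$.

This leads to our question: **Can spectral regularization learn the whole landscape from a small library of random mutants, and at what price?**

**Contributions.** We answer the first part affirmatively and determine the exponent of the price up to a constant factor.

- For any distribution of parents and any mutation rate $p$, $(2k)^{O(1/p)}d$ samples give uniform accuracy over the cube (Theorems 1 and 2). We assume nothing about curvature, smoothness, degree or separation of the monomials. To our knowledge, no bound polynomial in $k$ and $d$ was known for this estimator at small constant $p$, even without noise.
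- Spectral regularization needs $k^{\Omega(1/p)}$ samples already for an additive landscape. With noise, every stable learner needs $k^{\Omega(1/p)}d$ samples (Theorem 3).
- If all sequences with at most $r$ mutations are measured, the threshold for recovering every $k$-sparse function is $r=\Theta(\sqrt k)$ (Theorem 4).

The upper bound extends to arbitrary alphabets. It also extends to Ising models at any temperature, with a subexponential dependence on $k$.

## 2 Learning Pseudo-Boolean Functions from Mutants

**Problem statement.** The learner observes $n$ independent pairs $(x^i,y^i)$ with $x^i\sim\mathcal D$ and $y^i=f^*(x^i)+Z^i$. Given the inputs, the $Z^i$ are centered and $\sigma$-subgaussian. The goal is to make $\|\hat f-f^*\|_\infty=\max_x|\hat f(x)-f^*(x)|$ small. This controls the error under every test distribution.

**Assumption 1 (Mutation rate $p$).** For some $p\in(0,1/2]$, a sample from $\mathcal D$ is a coordinatewise product $z\odot\xi$. The parent $z\in\{\pm1\}^d$ has an arbitrary distribution. The signs $\xi_1,\dots,\xi_d$ are independent of each other and of $z$, with $\Pr(\xi_i=-1)=p$.

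This covers a single parent, any library of parents, and every product distribution with marginals in $[p,1-p]$. We write $\rho=1-2p$.

*Polynomial representation.* For $s\in\{0,1\}^d$ let $\chi_s(x)=\prod_ix_i^{s_i}$, and expand $f=\sum_s\alpha_s(f)\chi_s$. The spectral norm is $\|f\|_{\rm SP}=\|\alpha(f)\|_1$. It satisfies $\|f\|_\infty\le\|f\|_{\rm SP}$ and $\|fg\|_{\rm SP}\le\|f\|_{\rm SP}\|g\|_{\rm SP}$.

*Approximate sparsity.* For $K\subseteq\{0,1\}^d$, let $\alpha_K$ be the restriction of $\alpha$ to $K$. The distance to $k$-sparsity is $\tau_k(f)=\min_{|K|\le k}\|\alpha_{K^c}(f)\|_1$.

**Spectral regularization.** We study the objective of [1] without modification:
$$
\mathcal J(f)=\frac1n\sum_{i=1}^n\big(f(x^i)-y^i\big)^2+\lambda\|f\|_{\rm SP}.\tag{OBJ}
$$

**Definition 1.** For $\Delta\ge0$, a function $\hat f$ is *$\Delta$-competitive* if $\mathcal J(\hat f)\le\mathcal J(f^*)+\Delta$.

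A $\Delta$-approximate minimizer over any model class containing $f^*$ is $\Delta$-competitive. The class may be a neural network with any number of parameters. It may also be the class of all functions, in which case the estimator is the LASSO.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We have not optimized them.

## 3 Theoretical Analysis

Consider first uniform inputs, that is, $p=1/2$. Parseval's identity gives $\|\alpha_K(h)\|_1\le\sqrt k\,\|h\|_{L_2(\mathcal D)}$ whenever $|K|\le k$. An error $h$ that is small under $\mathcal D$ therefore cannot have much weight on a few monomials.

For $p<1/2$ this fails. Take the single parent $\mathbf 1$ and
$$
h=1-\frac1{\rho d}\sum_{i=1}^dx_i.\tag{1}
$$
Its constant coefficient is $1$, yet $\|h\|_{L_2(\mathcal D)}\to0$ as $d\to\infty$. The cancellation costs a spectral weight of $1/\rho$, which is only slightly more than $1$. Spectral regularization can succeed only if some such margin survives for every set of $k$ monomials and every way of cancelling them.

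### 3.1 Going beyond uniform inputs – An extrapolation inequality

Our first result shows that the margin always survives.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, and take either*
$$
(\gamma,M)=\big(p,\ (2k)^{C_0/p}\big)\qquad\text{or}\qquad(\gamma,M)=\big(\tfrac12,\ (2kd)^{C_0/p}\big).\tag{2}
$$
*Then every $h:\{\pm1\}^d\to\mathbb C$ and every $K$ with $|K|\le k$ satisfy*
$$
\|\alpha_K(h)\|_1\le(1-\gamma)\,\|\alpha_{K^c}(h)\|_1+M\,\|h\|_{L_2(\mathcal D)}.\tag{3}
$$

The first pair in (2) does not depend on $d$. By example (1), no pair independent of $d$ can have $\gamma>2p$.

To see the difficulty, choose at most $k$ coordinates that distinguish the elements of $K$, and reweight them to be uniform. This proves (3), but with $M$ exponential in $k$. We instead organize $K$ into a search tree with long runs of comparisons and test the runs by polynomial filters. Making each test accurate enough for a union bound would make $M$ superpolynomial. We avoid this by sharing filters between comparisons of similar cost, and by encoding all wrong paths so that their contributions can be summed. The proof is in Appendix A.

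**Theorem 2.** *Suppose Assumption 1 holds, let $(\gamma,M)$ be either pair in (2), and let $\delta\in(0,1)$. Set*
$$
\eta=\sqrt{\frac{2(d+\log(4/\delta))}{n}},\qquad n_0=2\Big(\frac{8M}{\gamma}\Big)^4\big(d+\log(4/\delta)\big).
$$
*If $n\ge n_0$, the following holds with probability at least $1-\delta$. For every positive $\lambda\ge16\sigma\eta/\gamma$, every $\Delta$-competitive $\hat f$ satisfies*
$$
\|\hat f-f^*\|_\infty\le\|\hat f-f^*\|_{\rm SP}\le\frac8\gamma\Big(\lambda M^2+2\tau_k(f^*)+\frac\Delta\lambda\Big).\tag{4}
$$
*If $\sigma=0$, then on the same event every interpolant with $\|\hat f\|_{\rm SP}\le\|f^*\|_{\rm SP}$ satisfies $\|\hat f-f^*\|_{\rm SP}\le8\tau_k(f^*)/\gamma$.*

With the first pair, $n_0=(2k)^{O(1/p)}(d+\log(1/\delta))$. For $\sigma>0$, the smallest permitted $\lambda$ and $\Delta=0$ give
$$
\max_{x\in\{\pm1\}^d}|\hat f(x)-f^*(x)|\le(2k)^{O(1/p)}\,\sigma\sqrt{\frac{d+\log(1/\delta)}n}+\frac{16}p\,\tau_k(f^*).
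$$
Without noise, the event depends only on the inputs. A single random library then recovers all $k$-sparse functions exactly.

**Remark 1.** Theorem 2 is a statistical guarantee. It does not assert that gradient descent finds a competitive function. At $p=1/2$ that task includes learning parity with noise, so no efficient method is expected for all sparse targets.

The exponent cannot be improved by more than a constant factor.

**Theorem 3.** *Let $p\le1/4$, $k\ge p^{-6}$ and $d\ge2k$. Let the inputs be mutants of the single parent $\mathbf 1$.*

1. *There is a $k$-sparse $f^*$ of degree one, with $\|f^*\|_{\rm SP}\le4$, for which the following holds. If $\sigma=0$ and $n\le k^{1/(512p)}/300$, then with probability at least $0.9$, for every $\lambda>0$, every minimizer of (OBJ) over all functions has*
$$\mathbb E_{x\sim{\rm Unif}}|\hat f(x)-f^*(x)|\ge\tfrac12 .$$
*The same is true of every interpolant of minimum spectral norm.*

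2. *Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $A\ge1$ be an integer. Suppose that, for each $f^*$ with $\|f^*\|_{\rm SP}\le5$, a learner achieves $\|\hat f-f^*\|_\infty\le A\,\tau_k(f^*)+\frac12$ with probability at least $2/3$. Then*
$$n\ge c\,\sigma^2\,k^{1/(128Ap)}\,d .$$

The second pair in (2) meets the requirement of part 2 with $A=32$, using $(1+\sigma^2)(2kd)^{O(1/p)}$ samples. Thus, in the range of Theorem 3 with $k\ge d^{\Omega(1)}$ and constant noise, spectral regularization has the optimal order of exponent among all learners meeting that requirement.

### 3.2 Going beyond a fixed mutation rate – The mutation radius

We next separate the number of mutations from the number of measurements. Let $\mathbb B_r$ be the set of sequences with at most $r$ entries equal to $-1$. Suppose that $f^*$ is known exactly on all of $\mathbb B_r$.

**Theorem 4.** *There is an absolute constant $C_1$ such that the following hold.*

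1. *If $r\ge C_1\sqrt k$, then in every dimension, every $k$-sparse $f^*$ is the unique function of minimum spectral norm that agrees with $f^*$ on $\mathbb B_r$.*
2. *If $2\le k\le d+1$ and $r<\sqrt{k-1}$, then some $k$-sparse $f^*$ does not have minimum spectral norm among the functions that agree with it on $\mathbb B_r$.*

**Remark 2.** For exactly sparse targets without noise, searching for the sparsest interpolant requires much less. Radius $\log_2(2k)$ suffices, and so do $O\big((2k)^{1+\log_2(1/p)}d\big)$ random mutants (Appendix E.2). Replacing $L_0$ by $L_1$ therefore has an exponential cost in both the radius and the exponent. For uniform inputs it costs at most logarithmic factors [8].

**Extensions to other alphabets and distributions.** The proof of Theorem 2 uses Assumption 1 only through (3). That inequality holds in two further settings.

**Proposition 1.**

1. *Consider the Fourier basis of $\mathbb Z_q^d$. Suppose each site of an arbitrary random parent is independently redrawn from the uniform distribution with probability $2p$. Then (3) holds with $\gamma=p/2$ and $M=(2k)^{2C_0/p}$, for every $q$.*
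2. *Let $\mathcal D$ be a distribution on $\{\pm1\}^d$ under which each coordinate, given all the others, takes each value with probability at least $p$. Then (3) holds with $\gamma=p$ and $M=(2k/p)^{C\sqrt k}$.*

In the first setting, Theorem 2 holds with $d\log q$ in place of $d$ and different absolute constants. The second setting includes Ising models with bounded local fields at any positive temperature, with no mixing assumption.

## 4 Related Works

Spectral regularization of neural networks was developed in [2] and made more scalable in [3]. The closest theoretical work is [1], which bounds the parameter error of stationary points under curvature assumptions. We use none of its results. One of its auxiliary lemmas bounds $\|\mathbf Hv\|_1$ by $(2d+1)2^{d/2}$ for the orthonormal Hadamard matrix and $\|v\|_\infty\le1$. That bound fails for large even $d$, since a bent function gives $2^d$.

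Sparse recovery from uniform or chosen inputs is studied in [6, 7, 8]. Van Doornmalen, Molina, Verdugo and Verschae [9] recently obtained tight bounds for $L_\infty$ error when the learner chooses its inputs. Their sparse upper bound uses uniform samples, which is our case $p=1/2$. Inequality (3) is a robust null space property, and the passage from it to Theorem 2 follows standard arguments [10, 11]. Lecué and Mendelson [12] separate $L_0$ from $L_1$ recovery for heavy-tailed designs.

On extrapolation, Abbe, Bengio, Lotfi and Rizk [13] show that several unregularized models prefer interpolants of minimum degree, which explains their failure on parities outside a Hamming ball. Aaronson, Lee and Li [14] treat hypotheses that depend on few features, under an overlap condition on those features. Zhang [15] gives extrapolation bounds for sparse Fourier sums on the line. In our setting the target may depend on all coordinates, and the fitted function need not be sparse.

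The nearest analogue of Theorem 1 is in noisy population recovery, where the cost of isolating one point of a $k$-sparse distribution was reduced from $k^{O(\log k)}$ [16] to $k^{O(\log\log k)}$ [17] and then to a polynomial [18]. There the test function must be controlled only on a known set of $O(k)$ points. An $L_1$ guarantee requires control on all $2^d$ monomials, with total mass strictly below one outside $K$.

Our proofs use several known ingredients. The greedy ordering of coordinates is due to Hegedűs [19]. Kothari [20] used it for quantum oracle identification, whose $\sqrt k$ complexity suggested Theorem 4. Combining prescribed zeros with Chebyshev polynomials follows [21]. Correcting Fejér-type kernels into exact interpolants follows [22], where the support must be well separated. Our lower bounds adapt Špalek's dual polynomial for OR [23] and the symmetrization argument of [24].

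## 5 Conclusion and Future Vision

At any fixed mutation rate, spectral regularization turns polynomially many random mutants into predictions that are accurate on the entire combinatorial space. The exponent is of order $1/p$, so raising the mutation rate can be worth far more than enlarging the library.

Three questions remain. Does the exponent for exactly sparse targets with noise behave like $1/p$ or like $\log(1/p)$ when any estimator is allowed? Is the dependence on $k$ polynomial for all Ising models with bounded local fields? For which landscapes can a competitive function be found efficiently from mutants?

## Appendix A. The extrapolation inequality – Proof of Theorem 1

We may assume that $K$ is nonempty. For $s,t\in\{0,1\}^d$ and $B\subseteq[d]$, let $|t-s|_B$ be the number of coordinates in $B$ where $s$ and $t$ differ. For integers $\ell,w\ge1$ define
$$
\omega_\ell(w)=64^{-\ell}\,w^{-2}\binom{w+\ell}{\ell}^{-1}.
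$$
This quantity decreases with $\ell$ and is at most $1/128$.

Call a function $G$ on $\{0,\dots,|B|\}$ an *$\ell$-filter for $B$* if, on this domain, $G(0)=1$, $G(w)=0$ for $1\le w\le\ell$, and $|G(w)|\le\omega_\ell(w)$ for all $w\ge1$. The following lemma supplies filters. It is proved in Appendix E.1.

**Lemma 1.** *For all integers $\ell,b\ge1$ there is a real polynomial $R_{\ell,b}$ of degree at most $4\ell b$ that equals $1$ at $0$ and vanishes at $1,\dots,\ell$. For integers $w\ge1$ it satisfies $|R_{\ell,b}(w)|\le\omega_\ell(w)e^{128w/b}$. If in addition $w\le\ell b^2/16$, it satisfies $|R_{\ell,b}(w)|\le\omega_\ell(w)$.*

### A.1 Recognizing the elements of $K$ with filters

**Lemma 2.** *Let $K\subseteq\{0,1\}^d$ with $1\le|K|\le k$. For each $s\in K$ there is a partition $\mathcal B_s$ of $[d]$ into possibly empty blocks, with an integer $\ell_B\ge1$ for each block, such that the following hold.*

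*(i) $\sum_{B\in\mathcal B_s}\ell_B\log\big(e\max\{1,|B|/\ell_B\}\big)\le C\log(2kd)$.*

*(ii) If $d\le k$, then $\sum_{B\in\mathcal B_s}\big(\ell_B+\sqrt{\ell_B|B|}\big)\le C\sqrt k$.*

*(iii) Let $G_{s,B}$ be any $\ell_B$-filters, and put $q_s(t)=\prod_{B\in\mathcal B_s}G_{s,B}(|t-s|_B)$. Then*
$$
\sum_{s\in K}\big|q_s(t)-\mathbf 1\{s=t\}\big|\le\frac1{16}\qquad\text{for every }t\in\{0,1\}^d.\tag{5}
$$

*Proof.* **The tree.** We build a tree whose nodes are subsets of $K$. Its root is $K$ and its leaves are the singletons.

At a node $U$ with $|U|\ge2$, set $U_0=U$. While $|U_{a-1}|\ge2$, choose a coordinate $i_a$ whose minority value is taken by as many elements of $U_{a-1}$ as possible, breaking all ties arbitrarily. Let $\kappa_a$ be the majority value. Let $V_a$ be the set of elements of $U_{a-1}$ with the other value, and put $U_a=U_{a-1}\setminus V_a$. The process stops at a singleton $U_g$. Put $V_{g+1}=U_g$. The children of $U$ are $V_1,\dots,V_{g+1}$.

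The minority count of a coordinate cannot increase on passing to a subset. Hence $|V_1|\ge\dots\ge|V_{g+1}|$. Also $|V_1|\le|U|/2$. It follows that $|V_a|\le|U|/\max\{a,2\}$. If the path to a leaf $s$ takes the children numbered $a_1,\dots,a_L$, then
$$
\prod_{l=1}^L\max\{a_l,2\}\le k.\tag{6}
$$

When the path takes child $a$ of a node, call $i_1,\dots,i_{a-1}$ *passed* coordinates. If $a\le g$, call $i_a$ an *exit* coordinate. The leaf $s$ has the majority value at each passed coordinate and the minority value at each exit. A coordinate is constant on all sets formed from $U_{a-1}$ once it has been chosen there. So all passed and exit coordinates on one path are distinct.

**The blocks.** Define the *class* of a position $a\ge1$ to be $\lfloor\log_2\log_2(a+1)\rfloor$. All classes that occur lie between $0$ and $J=\lfloor\log_2\log_2(k+1)\rfloor$. Fix $s$, and let $\nu_j$ be the number of terms among $a_1,\dots,a_L$ of class at least $j$. The blocks of $\mathcal B_s$ are:

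- the set $E$ of exit coordinates, with $\ell_E=|E|+1$;
- for $0\le j\le J$, the set $H_j$ of passed coordinates whose position has class $j$, with $\ell_{H_j}=\ell_j:=\nu_j+J-j+1$;
- the set $O$ of all other coordinates, with $\ell_O=1$.

By (6), $|E|\le\log_2k$. Only nodes counted by $\nu_j$ contribute to $H_j$, and each contributes at most $2^{2^{j+1}}$ coordinates. Since $a+1\le\max\{a,2\}^2$, (6) also gives
$$
\sum_j2^j\nu_j\le2\sum_l\log_2(a_l+1)\le4\log_2k .
$$
Finally, $\sum_{j\le J}(J-j+1)2^j\le4\cdot2^J$. Therefore
$$
|H_j|\le\ell_j\,2^{2^{j+1}},\qquad\sum_{j=0}^J2^j\ell_j\le8\log_2(k+1).\tag{7}
$$

**Parts (i) and (ii).** In (i), the block $E$ contributes at most $1+\log_2k$, and $O$ contributes at most $\log(ed)$. The block $H_j$ contributes at most $3\cdot2^j\ell_j$. Thus (7) proves (i).

In (ii), $E$ contributes $O(\log 2k)$, $O$ contributes at most $1+\sqrt k$, and $\sum_j\ell_j=O(\log2k)$. For $j\ge J-1$, (7) gives $\ell_j\le32$, so $\sqrt{\ell_j|H_j|}\le\sqrt{32k}$. For $j\le J-2$, it gives $\sqrt{\ell_j|H_j|}\le\ell_j2^{2^j}\le\ell_j(k+1)^{1/4}$. Summing proves (ii).

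**Part (iii).** Fix $t$, and consider a leaf $s$ with $q_s(t)\ne0$. Since $\ell_E>|E|$, the strings $t$ and $s$ agree on $E$.

Go through the passed and exit coordinates on the path to $s$ in order. Call a coordinate $i_a$ a *branch point* if $t_{i_a}\ne\kappa_a$. Every exit is a branch point. Keep one word for each class. At each branch point, append a letter to the word for the class of $a$: the letter X if the coordinate is an exit, and P if it is passed. At the end, delete the trailing X's from every word.

Given $t$, these $J+1$ words determine $s$. To decode, start at the root and scan the positions of the current node in order. Pass every position with $t_{i_a}=\kappa_a$. At any other position, follow the next letter of the word for its class, reading X if that word is exhausted. If all positions are passed, move to the last child. This reproduces the path to $s$.

Suppose word $j$ is nonempty, with $w\ge1$ letters P and $y\ge0$ letters X. Then $w=|t-s|_{H_j}$ and $y\le\nu_j$. The filter on $H_j$ thus has absolute value at most $\omega_{y+J-j+1}(w)$. Call this number the weight of the word, and give the empty word weight $1$. All filters are bounded by $1$, so $|q_s(t)|$ is at most the product of the weights of its words.

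There are $\binom{w-1+y}{y}$ words with these letter counts that end in P. This count is at most $\binom{w+\ell}{\ell}$ for every $\ell\ge y$. The nonempty words of class $j$ therefore have total weight at most
$$
\sum_{w\ge1}\sum_{y\ge0}64^{-(y+J-j+1)}w^{-2}\le2\cdot64^{-(J-j+1)}.
$$

Let $s(t)$ be the leaf decoded from empty words. Since the encoding is injective,
$$
\sum_{s\ne s(t)}|q_s(t)|\le\prod_{j=0}^J\big(1+2\cdot64^{-(J-j+1)}\big)-1\le e^{2/63}-1<\frac1{20}.
$$
The path to $s(t)$ exits at the first branch point of each node, if there is one. If $t\in K$, this is the path to $t$, so $s(t)=t$ and $q_t(t)=1$. If $t\notin K$, then $t$ differs from $s(t)$ on some block, so $|q_{s(t)}(t)|\le1/128$. Both cases give (5). ∎

**Exact interpolation.** Write $q(t)=(q_s(t))_{s\in K}$, and let $\Gamma$ be the matrix with columns $q(t)$ for $t\in K$. By (5), $\|\Gamma-{\rm Id}\|_{1\to1}\le1/16$. Hence $\|\Gamma^{-1}\|_{1\to1}\le16/15$. The functions $Q(t)=\Gamma^{-1}q(t)$ then satisfy
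$$
Q_s(t)=\mathbf 1\{s=t\}\quad(t\in K),\qquad\sum_{s\in K}|Q_s(t)|\le\frac1{15}\quad(t\notin K).\tag{8}
$$

### A.2 Implementing the filters with mutants

Let $b=\lceil64/p\rceil$. Since $\rho\,e^{128/b}\le\rho\,e^{2p}\le1$, Lemma 1 shows that $w\mapsto\rho^wR_{\ell,b}(w)$ is an $\ell$-filter for every block. Here $0^0=1$.

**Lemma 3.** *For every $s$, $B$ and $\ell$ there is a real function $\varphi$ of $(\xi_i)_{i\in B}$ such that, for all $t$ and with $w=|t-s|_B$,*
$$
\mathbb E\Big[\varphi\prod_{i\in B}\xi_i^{t_i}\Big]=\rho^wR_{\ell,b}(w),\qquad\mathbb E\varphi^2\le\big(e\max\{1,|B|/\ell\}\big)^{4\ell b}.
$$

*Proof.* Put $\psi_i=\rho(\xi_i-\rho)/(1-\rho^2)$. Then $\mathbb E\psi_i=0$, $\mathbb E\psi_i\xi_i=\mathbb E\xi_i=\rho$, and $\mathbb E\psi_i^2\le1/(2p)$.

Let $m=4\ell b$, and write $R_{\ell,b}(w)=\sum_{j\le m}\theta_j\binom wj$, where $\theta_j$ is the $j$th forward difference at $0$. Since $b\ge64$, we have $m\le\ell b^2/16$. Thus $|R_{\ell,b}|\le1$ on $\{0,\dots,m\}$, and so $|\theta_j|\le2^j$. Define
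$$
\varphi=\prod_{i\in B}\xi_i^{s_i}\ \sum_{S\subseteq B,\ |S|\le m}\theta_{|S|}\prod_{i\in S}\psi_i .
$$
In the first expectation, the term $S$ contributes $\theta_{|S|}\rho^w$ if $s$ and $t$ differ at every coordinate of $S$. Otherwise it contributes zero. This proves the identity.

The terms are orthogonal. With $X=\max\{1,|B|/\ell\}$ we have $2|B|/p\le mX$. Hence
$$
\mathbb E\varphi^2\le\sum_{j\le m}\binom{|B|}j\frac{4^j}{(2p)^j}\le\sum_{j\le m}\frac{(mX)^j}{j!}\le(eX)^m.\qquad∎
$$

### A.3 Completing the proof

For each $s$, multiply the functions of Lemma 3 over the blocks of $\mathcal B_s$. Different blocks use independent variables. The product therefore has correlation $q_s(t)$ with $\chi_t(\xi)$. By Lemma 2(i), its $L_2$ norm is at most $(2kd)^{C/p}$. Applying $\Gamma^{-1}$ gives functions $\phi_s$ with
$$
\mathbb E[\phi_s(\xi)\chi_t(\xi)]=Q_s(t),\qquad\sum_{s\in K}\|\phi_s\|_{L_2}\le(2kd)^{C/p}.\tag{9}
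$$

For $h=\sum_t\alpha_t\chi_t$ and $s\in K$, (8) and (9) give
$$
\alpha_s=\mathbb E[\phi_s(\xi)h(\xi)]-\sum_{t\notin K}\alpha_tQ_s(t).\tag{10}
$$
Sum the absolute values over $s$ and apply Cauchy–Schwarz. This proves (3) for the parent $\mathbf 1$ and the second pair in (2).

For the first pair, choose a nonempty set $I$ of at most $k$ coordinates on which the elements of $K$ are distinct. Such a set is found by repeatedly adding a coordinate that increases the number of distinct restrictions. Carry out the construction in $\{0,1\}^I$, obtaining $Q_s^I$ and $\phi_s^I$. Set
$$
\phi_s=\phi_s^I\prod_{i\notin I}\xi_i^{s_i},\qquad Q_s(t)=Q_s^I(t_I)\,\rho^{|t-s|_{I^c}}.
$$
Then (9) holds with $d$ replaced by $k$ in the bound, and $Q_s(t)=\mathbf 1\{s=t\}$ on $K$. Now let $t\notin K$. If $t_I$ is the restriction of an element of $K$, then $\sum_s|Q_s(t)|\le\rho$. Otherwise the sum is at most $1/15$. Both numbers are at most $1-p$, so (10) proves (3) for the first pair.

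For a general parent $z$, apply the result to $x\mapsto h(z\odot x)$. Its coefficients have the same absolute values as those of $h$. Averaging over $z$ and using Jensen's inequality completes the proof. ∎

## Appendix B. Statistical performance under mutagenesis – Proof of Theorem 2

Use subgaussian tail bounds and a union bound over the $2^d$ monomials. With probability at least $1-\delta$, every $s$ satisfies
$$
\Big|\frac1n\sum_i\chi_s(x^i)-\mathbb E_{\mathcal D}\chi_s\Big|\le\eta,\qquad\Big|\frac1n\sum_iZ^i\chi_s(x^i)\Big|\le\sigma\eta.\tag{11}
$$
We work on this event. Let $h=\hat f-f^*$, $\alpha=\alpha(h)$ and $\|h\|_n^2=\frac1n\sum_ih(x^i)^2$. Let $K$ attain $\tau=\tau_k(f^*)$.

By (3), $\|h\|_{\rm SP}\le2\|\alpha_{K^c}\|_1+M\|h\|_{L_2(\mathcal D)}$. Using (3) once more,
$$
\|\alpha_K\|_1-\|\alpha_{K^c}\|_1\le-\gamma\|\alpha_{K^c}\|_1+M\|h\|_{L_2(\mathcal D)}\le-\frac\gamma2\|h\|_{\rm SP}+2M\|h\|_{L_2(\mathcal D)}.
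$$
Applying the first bound in (11) to the expansion of $h^2$ gives
$$
\|h\|_{L_2(\mathcal D)}\le\|h\|_n+\sqrt\eta\,\|h\|_{\rm SP}.
$$
The condition $n\ge n_0$ says that $2M\sqrt\eta\le\gamma/4$. The triangle inequality on $K$ and on $K^c$ now yields
$$
\|f^*\|_{\rm SP}-\|\hat f\|_{\rm SP}\le\|\alpha_K\|_1-\|\alpha_{K^c}\|_1+2\tau\le-\frac\gamma4\|h\|_{\rm SP}+2M\|h\|_n+2\tau.\tag{12}
$$
For the noiseless interpolants in the theorem, $\|h\|_n=0$ and the left side is nonnegative. This gives $\|h\|_{\rm SP}\le8\tau/\gamma$.

If $\hat f$ is $\Delta$-competitive, expanding the squares in (OBJ) and using (11) gives
$$
\|h\|_n^2\le2\sigma\eta\|h\|_{\rm SP}+\lambda\big(\|f^*\|_{\rm SP}-\|\hat f\|_{\rm SP}\big)+\Delta .
$$
Insert (12), together with $2\sigma\eta\le\lambda\gamma/8$ and $2\lambda M\|h\|_n\le\|h\|_n^2+\lambda^2M^2$. The result is
$$
\frac{\lambda\gamma}8\|h\|_{\rm SP}\le\lambda^2M^2+2\lambda\tau+\Delta,
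$$
which is (4). ∎

## Appendix C. Lower bounds – Proof of Theorem 3

Let $D=k-1$ and $u(x)=\frac1D\sum_{i\le D}x_i$. We construct a nearly additive function that is almost invisible on mutants.

**Lemma 4.** *Under the hypotheses of Theorem 3, for every integer $A\ge1$ there is a function $h=1-au+v$ of the first $D$ coordinates such that*
$$
1\le a\le3,\qquad\|v\|_{\rm SP}\le\frac1{2A},\qquad\|h\|_{L_2(\mathcal D)}^2\le50\,k^{-1/(128Ap)}.
$$

*Proof.* Put $\beta=8A$, $m=\lfloor1/(8p\beta)\rfloor$ and $W=\{0,1\}\cup\{\beta j^2:1\le j\le m\}$. Define
$$
\pi_w=\prod_{w'\in W\setminus\{w\}}\frac1{w-w'},\qquad F(\zeta)=\sum_{w\in W}\frac{\pi_w}{\pi_0}\Big(\frac\zeta\rho\Big)^w=\sum_{w\in W}c_w\zeta^w .
$$
The weights $\pi_w$ form a divided difference on $m+2$ nodes, so they annihilate polynomials of degree at most $m$. Hence $F$ vanishes to order at least $m+1$ at $\rho$.

We have $c_0=1$ and $c_1=-a$, where
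$$
a=\rho^{-1}\prod_{j=1}^m\frac{\beta j^2}{\beta j^2-1}\ge1 .
$$
For $1\le j\le m$, use the identity $\prod_{1\le i\le m,\,i\ne j}|j^2-i^2|=(m-j)!\,(m+j)!/(2j^2)$. It gives
$$
\Big|\frac{\pi_{\beta j^2}}{\pi_0}\Big|=\frac2{\beta j^2-1}\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)\le\frac{2e^{-j^2/(2m)}}{\beta j^2-1}.
$$
Since $p\le1/4$, we also have $\rho^{-\beta j^2}\le e^{4p\beta j^2}\le e^{j^2/(2m)}$. Therefore
$$
\sum_{w\ge2}|c_w|\le\sum_{j\ge1}\frac2{\beta j^2-1}\le\frac4\beta=\frac1{2A}.
$$
From $F(\rho)=0$ we get $a\rho\le3/2$, so $a\le3$. Set $h=F(u)$. Since $\|u^w\|_{\rm SP}\le1$, the bound on $v$ follows.

Let $N=m+1$. On the complex unit disc, $|F|\le5$. Schwarz's lemma on the disc of radius $2p$ about $\rho$ gives
$$
|F(\zeta)|\le5\big(|\zeta-\rho|/(2p)\big)^N .
$$
This bound holds trivially on the rest of the unit disc. Hoeffding's inequality gives $\Pr(|u-\rho|>y)\le2e^{-Dy^2/2}$, and hence $\mathbb E|u-\rho|^{2N}\le2\,N!\,(2/D)^N$. Thus
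$$
\mathbb Eh^2\le50\Big(\frac N{2p^2D}\Big)^N.
$$
We have $N\le1/p$, $D\ge k/2$ and $k\ge p^{-6}$, so the base is at most $k^{-1/2}$. Finally, $N\ge1/(64Ap)$. ∎

**Proof of part 1.** Take $A=2$ and $f^*=1-au$. By Lemma 4 and the bound on $n$,
$$
\mathbb E\sum_i|h(x^i)|\le\frac{\sqrt{50}}{300}<\frac1{40}.
$$
With probability at least $0.9$, the sum is therefore at most $1/4$. On this event define
$$
g=-v+\sum_{x\in\{x^1,\dots,x^n\}}h(x)\,\mathbf 1_{\{x\}} .
$$
This function agrees with $h-v=f^*$ on the data. The indicator of a point has spectral norm $1$, so $\|g\|_{\rm SP}\le1/2$.

Comparing with $g$ shows that every minimizer of (OBJ), and every interpolant of minimum norm, has $\|\hat f\|_\infty\le\|\hat f\|_{\rm SP}\le1/2$. The mean of $f^*$ under the uniform distribution is $1$, which proves the claim.

**Proof of part 2.** Consider the $2^{d-D}$ targets $h\chi_t$, with $t$ supported on the last $d-D$ coordinates. Each has spectral norm at most $5$ and satisfies $\tau_k\le1/(2A)$. The learner's error on each is thus at most $1$ with probability at least $2/3$.

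Since $h(-\mathbf 1)\ge3/2$, distinct targets are at $L_\infty$ distance at least $3$. The learner therefore identifies $t$ with probability at least $2/3$. The Kullback–Leibler divergence of the data under any target from the data under the zero function is $n\|h\|_{L_2(\mathcal D)}^2/(2\sigma^2)$. Fano's inequality gives
$$
\frac23(d-D)\log2\le\log2+\frac{25\,n}{\sigma^2}\,k^{-1/(128Ap)}.
$$
As $d-D\ge d/2\ge4^6$, the bound on $n$ follows. ∎

## Appendix D. The mutation radius and extensions

### D.1 Proof of Theorem 4

**Part 1.** Let $K$ be a nonempty set of at most $k$ elements containing the support of $\alpha(f^*)$. Choose $I$ as in Appendix A.3, and apply Lemma 2 in $\{0,1\}^I$.

For a block $B$ take $b=\max\{1,\lceil4\sqrt{|B|/\ell_B}\,\rceil\}$. Then $|B|\le\ell_Bb^2/16$, so $R_{\ell_B,b}$ is itself an $\ell_B$-filter for $B$. Its degree is at most $16\sqrt{\ell_B|B|}+4\ell_B$. By Lemma 2(ii), we obtain polynomials $Q_s^I$ of degree at most $C\sqrt k$ that satisfy (8) on $\{0,1\}^I$. Put
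$$
Q_s(t)=Q_s^I(t_I)\Big(1-\frac{|t-s|_{I^c}}d\Big).
$$
For a suitable $C_1$, these polynomials have degree at most $r$. They equal $\mathbf 1\{s=t\}$ on $K$. Outside $K$, their absolute values sum to at most $\kappa=\max\{1/15,\,1-1/d\}<1$.

Since $\chi_t(x)=\prod_{i:x_i=-1}(1-2t_i)$, every polynomial of degree at most $r$ on $\{0,1\}^d$ is a linear combination of the functions $t\mapsto\chi_t(x)$ with $x\in\mathbb B_r$. If $h\ne0$ vanishes on $\mathbb B_r$, it follows that $\sum_t\alpha_t(h)Q_s(t)=0$ for every $s\in K$. Hence $\|\alpha_K(h)\|_1\le\kappa\|\alpha_{K^c}(h)\|_1$, and in particular $\alpha_{K^c}(h)\neq0$. Therefore
$$
\|f^*+h\|_{\rm SP}\ge\|f^*\|_{\rm SP}+(1-\kappa)\|\alpha_{K^c}(h)\|_1>\|f^*\|_{\rm SP}.
$$

**Part 2.** Let $D=k-1$, and suppose $f^*=1-\frac1D\sum_{i\le D}x_i$ has minimum norm. Linear programming duality gives a polynomial $P$ of degree at most $r$ with $|P|\le1$ on $\{0,1\}^d$, $P(0)=1$, and $P(e_i)=-1$ for $i\le D$.

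Let $\bar P(y)$ be the mean of $P$ when the first $D$ coordinates are independent Bernoulli$(y)$ variables and the others are zero. Then $\bar P$ has degree at most $r$, is bounded by $1$ on $[0,1]$, and has $\bar P'(0)=-2D$. Markov's inequality for polynomials bounds the derivative of such a polynomial by $2r^2$. Thus $r\ge\sqrt{k-1}$. ∎

### D.2 Proof of Proposition 1

**Part 1.** As in Appendix A.3, it suffices to treat the parent $0$. Two characters of $\mathbb Z_q^d$ whose indices differ in $w$ coordinates have inner product $\rho^w$. Encode the indices in $\{0,1\}^{qd}$ by one-hot vectors, which doubles all Hamming distances.

The Gram matrix is then a principal submatrix of the binary Gram matrix at mutation rate $p'=(1-\sqrt\rho)/2\ge p/2$. Inequality (3) involves only the coefficients and this matrix. The claim follows from the first pair in Theorem 1.

**Part 2.** Take the polynomials $Q_s^I$ from Appendix D.1, of degree at most $r=\lceil C\sqrt k\rceil$. Expand
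$$
Q_s^I(t_I)=\sum_y\beta_{s,y}\chi_t(y),
$$
where $y$ ranges over sequences with at most $r$ mutations, all in $I$. There are at most $(k+1)^r$ terms. Since $|Q_s^I|\le1$, each Fourier coefficient $\beta_{s,y}$ has absolute value at most $1$. Define
$$
\Lambda_s(h)=\sum_y\beta_{s,y}\,\mathbb E_{x\sim\mathcal D}\big[\chi_s(x)\,h(x\odot y)\big].
$$
Flipping one coordinate changes the probability of a point by a factor of at most $1/p$. Hence $|\Lambda_s(h)|\le(k+1)^rp^{-r/2}\|h\|_{L_2(\mathcal D)}$.

Moreover, $\Lambda_s(\chi_t)=Q_s^I(t_I)\,\mathbb E_{\mathcal D}[\chi_s\chi_t]$. For $s\ne t$, condition on all coordinates except one where $s$ and $t$ differ. This gives $|\mathbb E_{\mathcal D}[\chi_s\chi_t]|\le\rho$. Thus $\Lambda_s(\chi_t)=\mathbf 1\{s=t\}$ for $t\in K$, and $\sum_s|\Lambda_s(\chi_t)|\le1-p$ for $t\notin K$. The argument at (10) now proves (3). ∎

## Appendix E. Proof of auxiliary results

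### E.1 Proof of Lemma 1

Let $T_b$ be the Chebyshev polynomial of degree $b$, and let $N=\ell b^2/16$. Define
$$
\Phi(w)=\frac{N\big(1-T_b(1-2w/N)\big)}{2b^2w},\qquad R_{\ell,b}(w)=\Phi(w)^{4\ell}\prod_{i=1}^{\ell}\Big(1-\frac wi\Big).
$$
Since $T_b(1)=1$ and $T_b'(1)=b^2$, $\Phi$ is a polynomial of degree $b-1$ with $\Phi(0)=1$. The claims about the degree and the prescribed values follow.

For $0<w\le N$ we have $|\Phi(w)|\le\ell/(16w)$. For $w>N$, use $|T_b(y)|\le(2|y|)^b$ when $|y|\ge1$. This gives
$$
|\Phi(w)|\le\frac\ell{16w}\Big(\frac{4w}N\Big)^b\le\frac\ell{16w}\,e^{2bw/N}.
$$

Now let $w>\ell$ be an integer. The product in $R_{\ell,b}$ has absolute value $\binom{w-1}\ell$. Each of $\binom{w-1}\ell$, $w$ and $\binom{w+\ell}\ell$ is at most $(2ew/\ell)^\ell$. For $w\le N$ we obtain
$$
|R_{\ell,b}(w)|\,w^2\binom{w+\ell}\ell\le\Big(\frac{2ew}\ell\cdot\frac\ell{16w}\Big)^{4\ell}=\Big(\frac e8\Big)^{4\ell}\le64^{-\ell}.
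$$
For $w>N$, the same bound holds with the additional factor $e^{8\ell bw/N}=e^{128w/b}$. ∎

### E.2 Proof of Remark 2

We use a standard halving argument. Every nonzero $m$-sparse function $h$ is nonzero somewhere in $\mathbb B_{\log_2m}$, and it satisfies $\Pr(h(\xi)\ne0)\ge p^{\log_2m}$.

Both statements follow by induction on $d$. The two restrictions of $h$ to $x_d=\pm1$ are $m$-sparse. If neither is identically zero, apply the induction hypothesis to them. Otherwise $h=(1\pm x_d)h_0$, where $h_0$ is $(m/2)$-sparse. Fixing $x_d$ appropriately then costs at most one mutation, and happens with probability at least $p$.

The first statement, applied to the difference of two $k$-sparse functions, gives the claim about the radius.

For the sample bound, fix a support of size at most $2k$. Consider the space of functions with this support that vanish on the inputs drawn so far. While this space is nonzero, each new mutant reduces its dimension with probability at least $\pi=(2k)^{-\log_2(1/p)}$, whatever its parent. If $n\pi\ge4k$, a Chernoff bound shows that the space remains nonzero after $n$ samples with probability at most $e^{-n\pi/8}$. A union bound over at most $2^{2kd}$ supports shows that $n=O(kd/\pi)$ samples distinguish all $k$-sparse functions with high probability. ∎
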